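# Nearly sharp bounds for uniform approximation of the Gaussian by Heaviside and general plane waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error in approximating $\exp(-|x|^2)$ uniformly on $\mathbb R^d$ by $n$ plane waves is determined jointly in $n$ and $d$, up to powers of $L=\log(en/d)$. For $n\ge d\ge2$, the error for linear combinations of $n$ Heaviside plane waves lies between $cL^{-3/2}$ and $CL$ times $(d/n)^{(d+1)/(2d)}$. For sums of $n$ plane waves with arbitrary Borel profiles, the same holds with exponent $d/(2d-2)$. The constants are absolute and the weights are unrestricted. Hence, for $e^{-d}\le\varepsilon<1/2$ and up to powers of $\log(1/\varepsilon)$, accuracy $\varepsilon$ requires $d\varepsilon^{-2}$ hidden units whatever their activation functions, and that many Heaviside units suffice. The estimate of Kainen, Kůrková and Vogt uses order $d^{5/2}\varepsilon^{-2}$ units. The main step is a lower bound on the decay of an arbitrary bounded sum of plane waves.

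*Keywords:* Plane waves; Perceptron networks; Gaussian function; Lower bounds; Approximate rank; Discrepancy

## 1. Introduction

Let $\mathcal P_n$ be the set of functions on $\mathbb R^d$ of the form $\sum_{j=1}^n\sigma_j(u_j\cdot x)$, where the $u_j$ are unit vectors and the *profiles* $\sigma_j$ are arbitrary real Borel functions. It contains $\operatorname{span}_n\mathcal H_d$, the set of linear combinations of $n$ characteristic functions of closed half-spaces. For the Gaussian $\gamma_d(x)=\exp(-|x|^2)$ we study the distances
$$H(n,d)=\|\gamma_d-\operatorname{span}_n\mathcal H_d\|,\qquad P(n,d)=\|\gamma_d-\mathcal P_n\|$$
in the supremum norm on $\mathbb R^d$.

Kainen, Kůrková and Vogt [12] proved that $H(n,d)\le Cd^{5/4}n^{-1/2}$ for $d$ odd. On a ball of radius $r$, Cheang and Barron [6] had obtained the bound $Crdn^{-1/2}$. Later, Safran, Eldan and Shamir [19] showed that at fixed accuracy polynomially many units suffice for every 1-Lipschitz radial function on the unit ball. For fixed $d$, bounded half-space variation gives the rate $n^{-1/2-1/(2d)}$ [14], see also [17,18], and this exponent is optimal for the class as a whole [21].

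Here we find how far the bound of [12] can be improved. With $L=\log(en/d)$, we show that for all $n\ge d\ge2$
$$cL^{-3/2}\Big(\frac dn\Big)^{\frac{d+1}{2d}}\le H(n,d)\le CL\Big(\frac dn\Big)^{\frac{d+1}{2d}},\tag{1}$$
$$cL^{-3/2}\Big(\frac dn\Big)^{\frac d{2d-2}}\le P(n,d)\le CL\Big(\frac dn\Big)^{\frac d{2d-2}}.\tag{2}$$
When $L\le d$, both errors are $\sqrt{d/n}$ up to powers of $L$. In this range no activation function improves on the Heaviside function by more than a logarithmic factor, even if each unit has its own. We do not determine the exact logarithmic factors.

The main point is the lower bound in (2). Clearly $d$ units are needed for accuracy $\varepsilon<1/2$, since a sum of fewer plane waves is constant on a line through the origin. Mean-square methods, such as those of [9,16], allow arbitrary profiles, but in any fixed mean-square norm about $\varepsilon^{-2}$ units approximate the Gaussian in every dimension (see Section 6). We show that in the supremum norm the costs $d$ and $\varepsilon^{-2}$ multiply.

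The proof uses Alon's theorem on perturbed identity matrices [1]. That theorem has been applied to feature maps for the Gaussian kernel [7,15], where the relevant matrix has low rank by definition. For general $g\in\mathcal P_n$ the matrix $g(x_a-x_b)$ may have full rank, and the profiles may be unbounded and cancel one another. We show that boundedness of $g$ on the whole space nevertheless forces low approximate rank after smoothing.

Section 2 fixes notation and recalls Alon's argument. Section 3 controls the profiles of a bounded sum of plane waves, and Section 4 derives the general lower bound. Section 5 discretizes integral formulas with explicit dependence on $d$. Section 6 applies these results to the Gaussian.

## 2. Rank of matrices close to the identity

Throughout, $n\ge d\ge2$ and $L=\log(en/d)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the supremum norm, $\vartheta$ for the characteristic function of $[0,\infty)$, and $du$ for the uniform probability measure on $S^{d-1}$. For a bounded Borel function $g$ on $\mathbb R^d$, put
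$$\tilde g(x)=\mathbb E\,g(x+Z),$$
where $Z$ is a centered Gaussian vector with covariance $I/d$.

The Cauchy–Schwarz inequality for singular values gives, for every real square matrix $M$,
$$(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{a,b}M_{ab}^2.\tag{3}$$
We use Alon's theorem [1] in the following form, and include his proof.

**Lemma 2.1.** *Let $M$ be a real $N\times N$ matrix of rank at most $\rho$. Suppose that its diagonal entries are at least $\beta>0$ and its other entries are at most $\varepsilon$ in absolute value. If $p$ is an integer with $1\le p\le\rho$ and $N\ge2(2e\rho/p)^p$, then*
$$\varepsilon\ge\beta\sqrt{p/(4e\rho)}.$$

**Proof.** Divide each row by its diagonal entry, and then raise every entry to the power $p$. Counting monomials of degree $p$ in a basis of the column space shows that the resulting matrix has rank at most $D=(2e\rho/p)^p$. By (3),
$$N^2\le D\big(N+N^2(\varepsilon/\beta)^{2p}\big).$$
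Since $N\ge2D$, we get $(\varepsilon/\beta)^{2p}\ge1/(2D)$. □

## 3. Bounded sums of plane waves

The first step of the next proof is the invariant-mean argument for decomposing a bounded function into periodic terms, cf. [10]. Part (ii) is the reason that the logarithms in (1) and (2) involve only $n/d$.

**Theorem 3.1.** *Let $g\in\mathcal P_n$ and $\|g\|\le2$. Then*
$$\tilde g(x)=c_0+\sum_jh_j(u_j\cdot x),\qquad |h_j(z)|\le w_j\exp\big(d(\operatorname{Im}z)^2\big),\tag{4}$$
*where the sum has at most $n$ terms, the $u_j$ are unit vectors, the $h_j$ are entire and real on $\mathbb R$, and*

(i) *$w_j\le2$ for every $j$;*

(ii) *there is a subspace $V$ of dimension at least $d/2$ such that $\sum_{j:\,u_j\not\perp V}w_j\le16(n/d)^2$.*

**Proof.** After merging terms, we may assume that $g$ is a sum of $k\le n$ plane waves with pairwise nonparallel directions $u_j$. Let $F$ be the convolution of $g$ with the centered Gaussian density of covariance $I/(2d)$. Then $F$ is Lipschitz and $\|F\|\le2$. With $\Delta_vF(x)=F(x)-F(x+v)$, we have
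$$\Delta_{v_k}\cdots\Delta_{v_1}F=0\qquad\text{whenever }v_j\perp u_j\text{ for all }j,\tag{5}$$
because $g$ satisfies the same identity.

Every subspace $U$, being an abelian group, carries a translation-invariant mean on its bounded functions. Let $M_UG(x)$ be the mean of $v\mapsto G(x+v)$ over $U$. The operator $M_U$ commutes with translations and preserves upper bounds, lower bounds and Lipschitz bounds. Its values are invariant under translation by $U$.

Put $M_j=M_{u_j^\perp}$, $F_0=F$ and $F_j=F_{j-1}-M_jF_{j-1}$. Taking means in (5) successively over $v_1,\dots,v_k$ gives $F_k=0$. Hence $F=\sum_jM_jF_{j-1}$, and we can write
$$F(x)=c_0+\sum_j\tau_j(u_j\cdot x)$$
with bounded Lipschitz $\tau_j$. Adjust the constants so that $\sup\tau_j=-\inf\tau_j=:w_j$. A second convolution with the same Gaussian density gives (4), with
$$h_j(z)=\sqrt{d/\pi}\int_{\mathbb R}\tau_j(s)e^{-d(z-s)^2}\,ds.$$

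Call a set $J$ of indices *isolated* if the vectors $u_j$, $j\in J$, are linearly independent and their span $W$ contains no other $u_l$. The operator $M_{W^\perp}$ then fixes the terms of $F$ indexed by $J$. It turns every other term into a constant, since $v\mapsto u_l\cdot v$ maps $W^\perp$ onto $\mathbb R$. Thus $\sum_{j\in J}\tau_j(u_j\cdot x)$ has oscillation at most 4. By linear independence its oscillation equals $2\sum_{j\in J}w_j$. Therefore
$$\sum_{j\in J}w_j\le2\qquad\text{for every isolated }J.\tag{6}$$
Singletons are isolated, which proves (i).

Call $j$ *heavy* if $w_j>16n/d^2$. Suppose that some set $B$ of $m>d/2$ heavy indices has linearly independent directions. Each $u_l$ with $l\notin B$ that lies in their span has at least two nonzero coordinates in this basis. For each such $l$, join two of the corresponding elements of $B$ by an edge.

This graph has $m$ vertices and at most $n-m$ edges. By Turán's theorem it has an independent set $J$ with
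$$|J|\ge\frac{m^2}{m+2(n-m)}>\frac{d^2}{8n}.$$
By construction $J$ is isolated, while $\sum_{j\in J}w_j>2$. This contradicts (6). So the heavy directions span a space of dimension at most $d/2$, and its orthogonal complement satisfies (ii). □

## 4. A lower bound on the decay of a sum of plane waves

We first find many separated points on which the translates of $\tilde g$ form a matrix of low approximate rank.

**Lemma 4.1.** *Let $\tilde g$ be as in (4), let $r,Q,A\ge1$, and let $0<\eta\le1$. Suppose that $V$ is a subspace of dimension $q\ge d/2$ with $\sum_{u_j\not\perp V}w_j\le A$. Put*
$$\lambda=\log\frac{enrQA}{d\eta}.$$
*Then there are $N\ge Q^q$ points $x_a\in V$, at mutual distances at least $r$, and a real matrix $M$ of rank at most $CnrQ\lambda$, such that*
$$|M_{ab}-\tilde g(x_a-x_b)|\le\eta\qquad\text{for all }a,b.$$

**Proof.** Terms with $u_j\perp V$ are constant on $V$ and can be absorbed in $c_0$. Put $R=e^{3/2}rQ$ and $T=3R\sqrt{\lambda/d}$. Let $X$ be a centered Gaussian vector in $V$ with covariance $R^2I/q$. For each $j$,
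$$\Pr(|u_j\cdot X|>T)\le e^{-qT^2/(2R^2)}\le e^{-2\lambda}\le\frac q{2n}.$$
Šidák's inequality [20] says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence the set
$$S=\{x\in V:|u_j\cdot x|\le T\text{ for all }j\}$$
has probability at least $(1-q/(2n))^n\ge e^{-q}$.

A ball of radius $r$ in $V$ has volume at most $(2\pi e/q)^{q/2}r^q$, so its probability is at most $(\sqrt e\,r/R)^q=(eQ)^{-q}$. Thus fewer than $Q^q$ such balls cannot cover $S$. We can therefore choose $\lceil Q^q\rceil$ points $x_a\in S$ successively, at mutual distances at least $r$.

We use Bernstein's theorem [22, Theorem 8.2]. If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm T$ and sum of semiaxes $\varrho T$, then it is within $2B\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-T,T]$. Take $\varrho=1+1/R$. The minor semiaxis is then at most $T/R$, so for every $b$ the function $z\mapsto h_j(z-u_j\cdot x_b)$ is bounded in the ellipse by $w_je^{9\lambda}$.

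Let $p_{jb}$ be the resulting real polynomials, and put
$$M_{ab}=c_0+\sum_jp_{jb}(u_j\cdot x_a).$$
The entrywise error is at most $2ARe^{9\lambda}e^{-k/(2R)}$. Since $AR/\eta\le e^{\lambda+1}$, this is at most $\eta$ for $k=\lceil CR\lambda\rceil$. Every column of $M$ lies in the span of the constant vector and the vectors $((u_j\cdot x_a)^l)_a$ with $1\le l\le k$. So $\operatorname{rank}M\le nk+1$. □

**Theorem 4.2.** *Let $g\in\mathcal P_n$ satisfy $\|g\|\le2$ and $\tilde g(0)\ge1/4$. Then for every $r\ge1$, with $K=nr/d$,*
$$\sup_{|x|\ge r}|\tilde g(x)|\ge\frac{c}{\log(eK)}\,K^{-\frac d{2d-2}}.$$

**Proof.** Let $\varepsilon$ be the supremum, and put $\Lambda=\log(eK)$ and $\eta=K^{-2}$. Replacing $n$ by a fixed multiple changes the asserted bound only by a constant factor. So we may assume that $K$ exceeds a large absolute constant.

Any matrix supplied by Lemma 4.1 then has diagonal entries at least $1/8$, and its other entries are at most $\varepsilon+\eta$ in absolute value. It suffices to prove
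$$\varepsilon+\eta\ge c\Lambda^{-1}K^{-\frac d{2d-2}},\tag{7}$$
because the right side is at least $c/(K\Lambda)$, which exceeds $2\eta$ for large $K$. We distinguish two cases by means of a large absolute constant $C_1$.

*Case 1: $d\ge C_1\Lambda$.* Use the subspace of Theorem 3.1(ii), with $A=16K^2$ and $Q=e^2$. Lemma 4.1 gives $N\ge e^d$ and rank at most $\rho=C_0dK\Lambda$, where $C_0\ge1$ does not depend on $C_1$. Let $p=\lfloor d/(C_1\Lambda)\rfloor$, so that $p\ge d/(2C_1\Lambda)$. Then
$$\log\big(2(2e\rho/p)^p\big)\le p\log(8eC_0C_1K\Lambda^2)\le\frac d{C_1}\big(3+\log(8eC_0C_1)\big).$$
Fix $C_1$ so that the last expression is at most $d$. Lemma 2.1 now gives
$$\varepsilon+\eta\ge c\sqrt{p/\rho}\ge c\Lambda^{-1}K^{-1/2},$$
which implies (7).

*Case 2: $d<C_1\Lambda$.* Use $V=\mathbb R^d$ and $A=2n$, as Theorem 3.1(i) permits. Put
$$Q=(C_2dK\Lambda)^{1/(d-1)},$$
where $C_2\ge4e$. The rank in Lemma 4.1 is at most $CdKQ(\Lambda+\log C_2)$. For a large absolute $C_2$, this is at most $\rho=Q^d/(4e)$. Lemma 2.1 with $p=1$ gives $\varepsilon+\eta\ge Q^{-d/2}/8$.

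Since $d^{1/(d-1)}\le2$ and $C_1\Lambda/d>1$, we have $\Lambda^{1/(d-1)}\le2C_1\Lambda/d$. Therefore
$$Q^d\le4C_1C_2^2\Lambda^2K^{d/(d-1)},$$
and (7) follows. □

The resulting bound on approximation requires no symmetry or differentiability of the target.

**Corollary 4.3.** *Let $B\ge1$ and $\beta>0$. Let $f$ be a Borel function with*
$$\|f\|\le1,\qquad\tilde f(0)\ge1/3,\qquad|\tilde f(x)|\le B\exp(-|x|^\beta/B).$$
*Then, with $c_{B,\beta}>0$ depending only on $B$ and $\beta$,*
$$\|f-\mathcal P_n\|\ge c_{B,\beta}\,L^{-1-1/\beta}(d/n)^{\frac d{2d-2}}.$$

**Proof.** Let $g\in\mathcal P_n$. We may assume $\|f-g\|\le1/12$, so that Theorem 4.2 applies to $g$. Since $d/(2d-2)\le1$, for every $r\ge1$
$$\|f-g\|+Be^{-r^\beta/B}\ge\frac{c\,(d/n)^{d/(2d-2)}}{r(L+\log r)}.$$
The numerator is at least $ce^{-L}$. Take $r=C'L^{1/\beta}$, with $C'$ so large in terms of $B$ and $\beta$ that the second term on the left is at most half of the right side. □

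## 5. Discretization of integral formulas

Apart from the explicit dependence on $d$, the next result is due to Matoušek [18] and, for networks, to Ma, Siegel and Xu [14]. We follow the partial coloring argument, using two known facts.

The first is Haussler's bound [11]. Consider a family of subsets of an $m$-point set that has VC-dimension at most $d$ and mutual Hamming distances at least $\delta m$, where $0<\delta\le1$. Such a family has at most $e(d+1)(2e/\delta)^d$ members. For $d\ge2$ this is at most $(16/\delta)^d$.

The second is the theorem of Lovett and Meka [13], in its limiting form. Let $v_l\in\mathbb R^m$, $y_0\in[-1,1]^m$ and $\lambda_l\ge0$, with $\sum_le^{-\lambda_l^2/16}\le m/16$. Then some $y\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|(y-y_0)\cdot v_l|\le\lambda_l|v_l|$ for all $l$.

**Theorem 5.1.** *Let $f(x)=\int\vartheta(u\cdot x+b)\,d\nu(u,b)$, where $\nu$ is a signed measure on $S^{d-1}\times\mathbb R$ of total variation at most $A$. Then*
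$$\|f-\operatorname{span}_n\mathcal H_d\|\le CA\,(d/n)^{\frac{d+1}{2d}}.$$

**Proof.** The sets $S_x=\{(u,b):u\cdot x+b\ge0\}$ are the nonnegativity sets of a $d$-dimensional affine space of functions. They therefore have VC-dimension at most $d$.

Consider their traces on $m\ge32$ points, with repetitions allowed. For $j\ge0$ take a maximal $2^{-j}m$-separated family of traces, and for $j\ge1$ link each member to a nearest member of the preceding family. Every characteristic vector is then a sum of one vector from each level, namely a characteristic vector at level 0 and differences along links after that. Level $j$ contains at most $2^{(j+4)d}$ vectors, each of length at most $(2^{1-j}m)^{1/2}$.

Put $s=d^{-1}\log_2m-8$. Assign $\lambda=0$ to the all-ones vector and to the levels $j\le s$. Assign $\lambda=(32d(j-s))^{1/2}$ to each level $j>s$. Then
$$\sum e^{-\lambda^2/16}\le1+\frac m{128}+\frac m{128}\le\frac m{16}.$$
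The resulting partial coloring preserves the sum of all coordinates. It changes the sum over each trace by at most
$$\sum_{j>s}\big(32d(j-s)\,2^{1-j}m\big)^{1/2}\le C\sqrt d\,m^{\frac12-\frac1{2d}}.$$

Start from $y_0=0$ and repeat on the coordinates different from $\pm1$, until fewer than 32 remain. Round these arbitrarily. Since $\frac12-\frac1{2d}\ge\frac14$, the errors sum geometrically. If $m$ is even, changing a bounded number of signs makes the two color classes equal in size. Retaining one class changes the empirical measure of every $S_x$ by at most $C\sqrt d\,m^{-(d+1)/(2d)}$. For even $m<32$ this conclusion is trivial.

Now let $\nu$ be a probability measure. By the Vapnik–Chervonenkis theorem, empirical measures on $2^k\lfloor n/2\rfloor$ points approximate it uniformly on the sets $S_x$ as $k\to\infty$. Halving $k$ times leaves $\lfloor n/2\rfloor$ points, at a total cost of at most $C\sqrt d\,n^{-(d+1)/(2d)}$. For general $\nu$, treat the positive and negative parts separately. □

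For general plane waves only the directions need to be discretized. We use the stratified sampling argument of Beck, see [3].

**Theorem 5.2.** *Let $f(x)=\int\phi(u\cdot x)\,du$, where $\phi\in C^1(\mathbb R)$, $\phi(-\infty)=0$ and $\phi'\in L_1(\mathbb R)$. Then*
$$\|f-\mathcal P_n\|\le C\|\phi'\|_1\,d^{1/4}\sqrt{\log n}\,(d/n)^{\frac d{2d-2}}.$$

**Proof.** By comparison with the volume of a spherical shell, a $t$-separated subset of $S^{d-1}$ has at most $2d(1+2/t)^{d-1}$ points for $t\le2$. So the sphere can be partitioned into at most $n/2$ cells of geodesic diameter at most $\delta=Cn^{-1/(d-1)}$.

In each cell of measure $\alpha>0$, choose $\lceil n\alpha/2\rceil$ independent uniform points, and divide the weight $\alpha$ equally among them. This gives a probability measure $\mu$ on at most $n$ points, each of weight at most $2/n$.

For a fixed spherical cap, only the cells within distance $\delta$ of its boundary contribute to the error. Their total measure is at most $C\sqrt d\,\delta$, because the polar angle has density at most $C\sqrt d$. The squares of the relevant weights therefore sum to at most $C\sqrt d\,\delta/n$.

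Discretizing centers and angular radii with mesh $n^{-2}$ gives a family of at most $(Cn)^{2d}$ caps, in which we include the empty set and the sphere. Every cap lies between two members whose measures differ by at most $C/n$. By Hoeffding's inequality and a union bound, some choice of $\mu$ has error at most
$$C\big(d^{3/2}\delta\,n^{-1}\log n\big)^{1/2}+C/n\le Cd^{1/4}\sqrt{\log n}\,(d/n)^{\frac d{2d-2}}$$
on all caps. Finally, $\phi(u\cdot x)=\int\vartheta(u\cdot x-t)\phi'(t)\,dt$, so $\int\phi(u\cdot x)\,d\mu(u)$ is the required approximation. □

## 6. Rates of approximation of the Gaussian

Let $\xi$ be a centered Gaussian vector with covariance $2I$, so that $\gamma_d(x)=\mathbb E\cos(\xi\cdot x)$. We need two profiles of bounded variation. The first represents $\gamma_d$ exactly. The second does so approximately and does not depend on $d$.

**Lemma 6.1.** (i) *The function $\phi_d(t)=\mathbb E\cos(|\xi|t)$ vanishes at infinity and satisfies*
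$$\gamma_d(x)=\int\phi_d(u\cdot x)\,du,\qquad\|\phi_d'\|_1\le C\sqrt d.$$

(ii) *For each integer $m\ge1$ there is a smooth function $\sigma_m$, vanishing at infinity, such that*
$$\|\sigma_m\|_1\le8m,\qquad\|\sigma_m'\|_1\le8m+2,\qquad\sup_x|\gamma_d(x)-\mathbb E\sigma_m(\xi\cdot x)|\le\sqrt2\,e^{-m}.$$

**Proof.** (i) The formula follows from the independence of $|\xi|$ and $\xi/|\xi|$, and the decay from the Riemann–Lebesgue lemma. Let $q$ be the probability density proportional to $s^de^{-s^2/4}$ on $(0,\infty)$. Then $|\phi_d'|\le\mathbb E|\xi|\,|\hat q|\le\sqrt{2d}\,|\hat q|$. Integration by parts gives
$$\int\frac{q'^2}q=\int\Big(\frac d{s^2}+\frac12\Big)q=\frac d{2(d-1)}+\frac12\le\frac32.$$
It follows in turn that $\|q'\|_1$, $\|q\|$, $\|q\|_2$ and $\|q'\|_2$ are bounded by absolute constants. By Cauchy–Schwarz and Plancherel, so is $\|\hat q\|_1$.

(ii) Put $\sigma_m(t)=W(t)\cos t$, where
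$$W(t)=1-\frac1{(m-1)!}\int_0^{t^2/(16m)}s^{m-1}e^{-s}\,ds.$$
On $\mathbb R$ we have $W(t)=\Pr(\sqrt{16mG}>|t|)$, where $G$ is a gamma variable of mean $m$. Hence $\|W\|_1\le8m$ and $\|W'\|_1=2$, which give the first two bounds.

The error vanishes at $x=0$. For $v=2|x|^2>0$ it equals
$$\frac2{\sqrt{2\pi v}}\operatorname{Re}\int_0^\infty e^{it}(1-W(t))e^{-t^2/(2v)}\,dt.$$
In the sector $0\le\arg t\le\pi/6$ we have $\operatorname{Re}t^2\ge|t|^2/2$ and $|1-W(t)|\le(|t|^2/(16m))^m/m!$. So we may move the path to the ray $\arg t=\pi/6$. There
$$|e^{it}(1-W(t))|\le\frac{e^{-|t|/2}|t|^{2m}}{(16m)^m(m/e)^m}\le e^{-m},$$
the maximum being attained at $|t|=4m$. The remaining Gaussian integral contributes the factor $\sqrt2$. □

When $d$ is small compared with $L$, the exponents in (1) and (2) must be told apart, and Heaviside plane waves need their own lower bound. The argument combines the Welch bound [23] with a power series expansion of the kind used for spherical cap discrepancy, cf. [4].

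**Proposition 6.2.** $H(n,d)\ge c\,d^{-5/4}n^{-(d+1)/(2d)}$.

**Proof.** By dilation we may replace $\gamma_d$ with $f(x)=e^{-|x|^2/d}$. Its profile is
$$\phi(t)=\phi_d(t/\sqrt d)=\kappa\int_0^\infty\cos(st)\,s^{d-1}e^{-ds^2/4}\,ds.$$
Here $\kappa\le e^d$, as one sees by setting $t=0$ and integrating over $[1,2]$. Differentiate, write $\sin(s|t|)$ as the imaginary part of an exponential, and move the path to $\arg s=\pi/6$. Since $ds^2/8\ge s/2-1$, we get
$$|\phi'(t)|\le e^{d+1}\int_0^\infty s^de^{-s(1+|t|)/2}\,ds\le(Cd)^d(1+t^2)^{-(d+1)/2}.$$

Let $\nu$ be the image of $\frac12\phi'(t)\,dt\,du$ under $(u,t)\mapsto(u,-t)/\sqrt{1+t^2}\in S^d$. Then
$$f(x)=\int\operatorname{sgn}(p\cdot(x,1))\,d\nu(p).$$
In these coordinates the uniform probability measure on $S^d$ is $c_d(1+t^2)^{-(d+1)/2}dt\,du$, with $c_d\ge1/\pi$. So the density of $\nu$ is at most $(Cd)^d$ in absolute value.

Let $g\in\operatorname{span}_n\mathcal H_d$ and $\varepsilon=\|f-g\|$. Almost everywhere, $g$ has a representation of the same form by a measure $\mu=\sum_l\alpha_l\delta_{p_l}$ with at most $n+1$ atoms. If $Y=(Y',Y_0)$ is a standard Gaussian vector in $\mathbb R^{d+1}$, then almost surely
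$$\int\operatorname{sgn}(p\cdot Y)\,d(\mu-\nu)(p)=\operatorname{sgn}(Y_0)\,(g-f)(Y'/Y_0).$$
Moreover,
$$\mathbb E\operatorname{sgn}(p\cdot Y)\operatorname{sgn}(p'\cdot Y)=\frac2\pi\arcsin(p\cdot p')=\sum_{j\ge0}a_j(p\cdot p')^{2j+1},$$
where $a_j\ge c(j+1)^{-3/2}$. Writing $T_j\mu=\int p^{\otimes(2j+1)}\,d\mu(p)$, we obtain
$$\sum_{j\ge0}a_j|T_j\mu-T_j\nu|^2\le\varepsilon^2.\tag{8}$$

The last coordinate of $T_0\nu$ is $\sqrt{\pi/2}\,\mathbb E[|Y_0|f(Y'/Y_0)]$. By Jensen's inequality it is at least $\mathbb E[|Y_0|e^{-1/Y_0^2}]$, a positive absolute constant. We may assume that $\varepsilon$ is below a small absolute constant, and then (8) gives $|T_0\mu|\ge c_1>0$.

Put $v=T_0\mu/|T_0\mu|$. The matrix
$$\sum_l\alpha_l(p_l\cdot v)\,p_l^{\otimes j}(p_l^{\otimes j})^{\mathsf T}$$
has rank at most $n+1$, trace $|T_0\mu|$, and Frobenius norm at most $|T_j\mu|$. By (3), $|T_j\mu|\ge c_1/\sqrt{n+1}$ for every $j$.

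On the other hand, for $j\ge1$ the average of $(p\cdot p')^{2j}$ over $S^d$ is
$$\prod_{l=0}^{j-1}\frac{2l+1}{2l+d+1}\le\Big(\frac{d+1}{2j+d+1}\Big)^{d/2}\le(d/j)^{d/2}.$$
Hence $|T_j\nu|^2\le(Cd^5/j)^{d/2}$. This is at most $c_1^2/(4(n+1))$ when $j\ge J=C'd^5n^{2/d}$, for a large absolute $C'$. Summing (8) over these $j$ gives $\varepsilon^2\ge cJ^{-1/2}/n$. □

**Theorem 6.3.** *For all $n\ge d\ge2$, the estimates (1) and (2) hold. In the upper bound of (1), the factor $L$ may be replaced by $\min(L,\sqrt d)$.*

**Proof.** Both integrals in Lemma 6.1 have the form required by Theorem 5.1, with total variation at most $\|\phi_d'\|_1$ and $\|\sigma_m'\|_1$, respectively. Taking $m=\lceil L\rceil$, so that $e^{-m}\le d/n$, gives the upper bound for $H(n,d)$.

Next,
$$\tilde\gamma_d(x)=(1+2/d)^{-d/2}\exp\Big(-\frac{|x|^2}{1+2/d}\Big).$$
Thus $\tilde\gamma_d(0)\ge1/e$ and $\tilde\gamma_d(x)\le e^{-|x|^2/2}$. Corollary 4.3 with $B=\beta=2$ gives the lower bound for $P(n,d)$.

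The ratio of the powers of $d/n$ in (1) and (2) is $(n/d)^{1/(2d(d-1))}$. If $d^2\ge L$, it lies between 1 and $e$, and the two remaining bounds follow from $P(n,d)\le H(n,d)$.

If $d^2<L$, then $\log n\le2L$. Theorem 5.2 and Lemma 6.1(i) give the upper bound in (2), with factor $Cd^{3/4}\sqrt L\le CL^{7/8}$. Proposition 6.2 gives the lower bound in (1), with factor $cd^{-7/4}\ge cL^{-7/8}$. □

For each fixed $d\ge2$, Proposition 6.2 and Theorem 6.3 show that $H(n,d)$ has exact order $n^{-(d+1)/(2d)}$. Since accuracy below $1/2$ requires $n\ge d$, we can also solve (1) and (2) for $n$.

**Corollary 6.4.** *Let $d\ge2$ and $0<\varepsilon<1/2$. The least number $n$ of units that approximate $\gamma_d$ uniformly on $\mathbb R^d$ within $\varepsilon$ satisfies*
$$\frac{c\,d\,\varepsilon^{-\theta}}{\log^3(1/\varepsilon)}\le n\le C\,d\,\varepsilon^{-\theta}\log^2(1/\varepsilon),$$
*where $\theta=2d/(d+1)$ for Heaviside plane waves and $\theta=2(d-1)/d$ for plane waves with arbitrary Borel profiles. If $\varepsilon\ge e^{-d}$, one may take $\theta=2$ in both cases.*

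The dependence on $r$ in Theorem 4.2 is also nearly sharp in high dimensions, as the following example shows.

**Proposition 6.5.** *There is $g\in\mathcal P_n$ such that, for every $x\in\mathbb R^d$,*
$$|g(x)-\gamma_d(x)|\le CL^2\Big(\sqrt{\frac d{n(1+|x|)}}+\frac dn\Big).$$

**Proof.** Slabs in $\mathbb R^d$ have at most $e^{CdL}$ traces on $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1] therefore give points $\xi_1,\dots,\xi_n$ whose empirical measure differs from $\Pr(\xi\in S)$ by at most
$$C\big(\sqrt{\Pr(\xi\in S)\,dL/n}+dL/n\big)$$
for every slab $S$. Put $m=\lceil L\rceil$ and $g(x)=n^{-1}\sum_j\sigma_m(\xi_j\cdot x)$.

Decompose the sets $\{\pm\sigma_m>y\}$, $y>0$, into intervals. This writes $\sigma_m$ as an integral of signed characteristic functions of intervals $I$ against a positive measure $\omega$. By Lemma 6.1(ii), $\omega$ has mass at most $4m+1$ and $\int|I|\,d\omega\le8m$. Since $\Pr(\xi\cdot x\in I)\le\min(1,|I|/|x|)$, the result follows by integration, Cauchy–Schwarz and the error bound in Lemma 6.1(ii). □

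When $n/d$ exceeds an absolute constant, this $g$ satisfies the hypotheses of Theorem 4.2. Using $1+|x|\le(1+|x+Z|)(1+|Z|)$, we find that
$$\sup_{|x|\ge r}|\tilde g(x)|\le CL^2\sqrt{d/(nr)}\qquad(2\sqrt L\le r\le n/d).$$
For the same $r$ and for $d\ge L$, Theorem 4.2 gives the lower bound $cL^{-1}\sqrt{d/(nr)}$.

Finally, Lemma 6.1(ii) and the Maurey–Jones–Barron theorem [2] bound the $L_2$-distance from $\gamma_d$ to $\operatorname{span}_n\mathcal H_d$ by $Cn^{-1/2}\log(en)$, for every probability measure on $\mathbb R^d$. The factor $\sqrt d$ in (1) and (2) is thus the cost of uniform approximation. It remains open to close the gap between the factors $L^{-3/2}$ and $L$.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, Combin. Probab. Comput. 18 (2009) 3–15.

[2] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

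[3] J. Beck, W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, Cambridge, 1987.

[4] D. Bilyk, J.S. Brauchart, On the lower bounds for the spherical cap discrepancy, arXiv:2502.15984.

[5] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

[6] G.H.L. Cheang, A.R. Barron, A better approximation for balls, J. Approx. Theory 104 (2000) 183–203.

[7] D. Chen, J.M. Phillips, Relative error embeddings for the Gaussian kernel distance, arXiv:1602.05350.

[8] C.K. Chui, X. Li, H.N. Mhaskar, Neural networks for localized approximation, Math. Comp. 63 (1994) 607–623. (A qualitative precursor of Theorem 4.2 for Heaviside units.)

[9] R. Eldan, O. Shamir, The power of depth for feedforward neural networks, arXiv:1512.03965.

[10] Z. Gajda, Note on decomposition of bounded functions into the sum of periodic terms, Acta Math. Hungar. 59 (1992) 103–106.

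[11] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[12] P.C. Kainen, V. Kůrková, A. Vogt, A Sobolev-type upper bound for rates of approximation by linear combinations of Heaviside plane waves, J. Approx. Theory 147 (2007) 1–10.

[13] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582.

[14] L. Ma, J.W. Siegel, J. Xu, Uniform approximation rates and metric entropy of shallow neural networks, Res. Math. Sci. 9 (2022), article 46.

[15] S. Mahabadi, S. Silwal, T. Wagner, Random Fourier features in near-linear time, arXiv:2610.14751.

[16] V.E. Maiorov, On best approximation by ridge functions, J. Approx. Theory 99 (1999) 68–94.

[17] Y. Makovoz, Uniform approximation by neural networks, J. Approx. Theory 95 (1998) 215–228.

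[18] J. Matoušek, Tight upper bounds for the discrepancy of half-spaces, Discrete Comput. Geom. 13 (1995) 593–601.

[19] I. Safran, R. Eldan, O. Shamir, Depth separations in neural networks: what is actually being separated?, arXiv:1904.06984.

[20]  Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[21] J.W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, arXiv:2101.12365.

[22] L.N. Trefethen, Approximation Theory and Approximation Practice, SIAM, Philadelphia, 2013.

[23] L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397–399.
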